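# DEPENDENT PRIORS FOR SPARSE SEQUENCES AND MAXISETS FOR THEIR BAYES RULES

Claude

*Autonomous unpublished manuscript*

Rivoirard showed that, in the heteroscedastic white noise model, the posterior median and mean of an independent spike-and-slab prior have the same maxisets as hard thresholding. We determine the maxisets of both rules for dependent priors built from overlapping blocks. The result covers every $l_p$-loss and dependent sub-Gaussian noise, and it gives Rivoirard's theorem under weaker assumptions. For a renewal-type prior it holds for all noise levels, with no cut-off and no logarithmic factor in the rate. For polynomial noise levels, the resulting maxiset strictly contains that of every keep-or-kill rule on logarithmic blocks, and that of every estimator equivariant under signed permutations within dyadic levels.

Key words: Bayes rules, dependent priors, heteroscedastic model, maxisets, renewal process, sparsity.

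Mathematics Subject Classification: 62C10, 62G05, 62G20.

## 1. Introduction

**1.1. Model.** Fix $1\le p<\infty$. We estimate $\theta\in l_p$ from

$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad k\ge1,$$

where the $\sigma_k>0$ are known. We write $y_k=x_k/(\varepsilon\sigma_k)$, $\mu_k=\theta_k/(\varepsilon\sigma_k)$ and $\sigma^p(S)=\sum_{k\in S}\sigma_k^p$. We assume that for some $\kappa\in(0,1/4]$, all finite $T$ and all $k$,

$$\mathbb E\exp\Big(\kappa\sum_{l\in T}\xi_l^2\Big)\le e^{|T|},\qquad \mathbb P(\xi_k\le0)\ge\kappa,\qquad \mathbb P(\xi_k\ge0)\ge\kappa. \tag{1}$$

The moment condition is that of Belitser and Nurushev [8]. Condition (1) holds for centered Gaussian sequences with a bounded covariance operator, and for uniformly bounded variables with median zero and arbitrary dependence. *White noise* means i.i.d. $\mathcal N(0,1)$ noise, for which $\kappa=1/4$ works.

**1.2. Bayesian model and Bayes rules.** Let $V\subset\{1,2,\dots\}$ carry a total order, not necessarily the usual one. Take a countable family of intervals $I$ for this order, called *blocks*. They may overlap or be repeated, and they have weights $c_I>0$ with $\sum_{I\ni k}c_I<\infty$ for each $k$. For finite $S\subset V$, put

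$$F(S)=|S|+\sum_{I:\,I\cap S\ne\emptyset}c_I .$$

The prior draws a finite $S\subset V$ with probability proportional to $e^{-\beta F(S)}$, these numbers being assumed summable. Given $S$, the $\mu_k$ are independent with density $\gamma$ on $S$, and vanish elsewhere. The density $\gamma$ is positive, even and nonincreasing on $[0,\infty)$, and for some $M$ and $0\le\nu<1$,

$$|\log\gamma(u)-\log\gamma(v)|\le M(1+|u-v|)(1+|u|+|v|)^\nu. \tag{2}$$

The heavy-tailed densities of Rivoirard [19] have $\nu=0$. The lighter-tailed $\gamma(u)\propto\exp(-|u|^{1+\nu})$ is also allowed. Conditions (1) and (2) are in force throughout.

The posterior is always computed from the white noise likelihood. Let $\phi$ be the standard normal density, $L=(\gamma*\phi)/\phi$ and $L_S=\prod_{k\in S}L(y_k)$. Let $Q_n$ be the probability on subsets of $V\cap[1,n]$ proportional to $e^{-\beta F(S)}L_S$, and set $w_k=\limsup_nQ_n(k\in S)$. This is the posterior inclusion probability whenever $\sum_Se^{-\beta F(S)}L_S<\infty$, and it is defined for all data. The posterior law of $\mu_k$ is

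$$(1-w_k)\delta_0+w_k\gamma_{y_k},\qquad \gamma_y(u)\propto\phi(y-u)\gamma(u).$$

Its median and mean, multiplied by $\varepsilon\sigma_k$, are the two Bayes rules. The symbol $\hat\theta$ stands for either one.

**1.3. The maxiset theory and earlier results.** Following Kerkyacharian and Picard [17], we compare estimators through the sets on which they attain a given rate.

**Definition 1.** $MS(\tilde\theta,\rho_\varepsilon,p)=\{\theta\in l_p:\ \mathbb E\|\tilde\theta-\theta\|_p^p=O(\rho_\varepsilon^p)\text{ as }\varepsilon\to0\}$.

The Besov body $B^\eta_{p,\infty}$ is defined by $\sup_{t>0}t^{p\eta}\sum_{k\ge t}|\theta_k|^p<\infty$. For $0<q<p$, the space $wl_{p,q}(\sigma)$ is defined by $\sup_{\lambda>0}\lambda^q\sigma^p(\{k:|\theta_k|>\lambda\sigma_k\})<\infty$. By Lemma 2.2 of [17], an equivalent condition is

$$\sup_{\lambda>0}\lambda^{q-p}\sum_k|\theta_k|^p\mathbf 1_{|\theta_k|\le\lambda\sigma_k}<\infty. \tag{3}$$

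Let $\pi_\varepsilon\to\infty$ be continuous in $\varepsilon$, with $\lambda_\varepsilon=\varepsilon\sqrt{\log\pi_\varepsilon}\to0$, and let $\Lambda_\varepsilon=\lambda_\varepsilon^{-r}$, $r>0$. The *independent prior* has no blocks, $V=\{k<\Lambda_\varepsilon\}$ and $\beta=\log\pi_\varepsilon$. For white noise and heavy-tailed $\gamma$, the main result of [19] (Corollaries 1 and 2 there) is

$$MS(\hat\theta,\lambda_\varepsilon^{1-q/p},p)=wl_{p,q}(\sigma)\cap B_{p,\infty}^{(1-q/p)/r}. \tag{4}$$

For the median, it requires

$$\varepsilon^{-p}=O\big(\pi_\varepsilon(\log\pi_\varepsilon)^{(p+1)/2}\big),\qquad \sum_{k<\Lambda_\varepsilon}\sigma_k^p=O\big(\pi_\varepsilon^{1/8}(\log\pi_\varepsilon)^{1/4+p/2}\big). \tag{5}$$

For the mean, the exponents $1$ and $1/8$ of $\pi_\varepsilon$ become $1/4$ and $1/32$. Autin, Picard and Rivoirard [6] obtained similar maxisets for large variance Gaussian priors.

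Larger maxisets have since been found for non-Bayesian rules. These include block thresholding, in the form studied by Cai [11] (see Chesneau [13] and Autin, Freyermuth and von Sachs [4]), and tree rules [2, 3]. Autin, Le Pennec, Loubes and Rivoirard [5] treated model selection under quadratic loss, including rates without logarithm.

On the Bayesian side, Johnstone and Silverman [16] proved minimax bounds for empirical Bayes thresholding. Contraction rates are known for block priors [15] and tree priors [12], and quadratic oracle inequalities for general structured priors [14]. These results do not identify maxisets. We know of no earlier determination of maxisets for dependent priors under general $l_p$-loss or with unequal noise levels.

**1.4. Maxiset results.** Rivoirard [19] asked whether some Bayes rule has larger maxisets, whether blocks help, and what happens when the noise is dependent or non-Gaussian. We answer these three questions.

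1. Theorems 1 and 2 bound the risk of $\hat\theta$ from both sides at every $\theta$ and identify the maxiset. It does not depend on the law of the noise.
2. Corollary 1 proves (4) for lighter tails and without the first condition in (5). For white noise, $1/8$ and $1/32$ are replaced by any exponent below $1$, and no exponent above $1$ is possible.
3. Theorem 3 gives a renewal prior to which Theorem 2 applies for *every* $\sigma$, in particular at the rate $\varepsilon^{1-q/p}$. Theorems 4 and 5 compare the new maxisets with those of equivariant, block and tree rules.

The likelihood measures distance in a weighted $l_2$-norm, which is in general not comparable with the loss. We therefore control each $w_k$ separately, adapting the contour argument of Peierls [18]. Functions such as $F$ are familiar as submodular penalties, and the lattice arguments in Proposition 1 are classical; see Bach [7].

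**1.5. Contents.** The maxisets are determined in Section 2 and compared with earlier ones in Section 3. The propositions are proved in Section 4. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Maxisets for Bayesian Procedures

**2.1. Sequence spaces.** For $S\subset V$ and finite $T\subset V\setminus S$, put

$$\mathcal E(T)=\sum_{k\in T}\frac{\theta_k^2}{\sigma_k^2},\qquad F(T\mid S)=|T|+\sum_{I:\,I\cap T\ne\emptyset,\ I\cap S=\emptyset}c_I .$$

If $S$ is finite, then $F(T\mid S)=F(S\cup T)-F(S)$.

**Definition 2.** A finite $A\subset V$ is *$\lambda$-stable* if $\mathcal E(T)\ge\lambda^2F(T\mid A\setminus T)$ for every $T\subset A$. Let $S_\lambda$ be the union of all $\lambda$-stable sets, and let

$$\Delta(\theta,\lambda)=\sum_{k\ge1,\ k\notin S_\lambda}|\theta_k|^p .$$

When $V$ is finite, $S_\lambda$ is the largest maximizer of $\mathcal E-\lambda^2F$.

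**Proposition 1.** *The set $S_\lambda$ decreases as $\lambda$ increases, and $|\theta_k|\ge\lambda\sigma_k$ on $S_\lambda$. For finite $T\subset V\setminus S_\lambda$,*

$$\mathcal E(T)\le\lambda^2F(T\mid S_\lambda)\le\lambda^2F(T). \tag{6}$$

**Definition 3.** Let $0<q<p$. A positive continuous function $(\rho_\lambda)_{\lambda>0}$ is *$q$-regular* if, for some $\eta>0$,

$$ct^\eta\le\rho_{t\lambda}/\rho_\lambda\le Ct^{1-q/p}\qquad(t\ge1,\ \lambda>0).$$

For a functional $D(\theta,\lambda)$, we set

$$W(D,\rho)=\Big\{\theta\in l_p:\ \sup_{\lambda>0}\rho_\lambda^{-p}D(\theta,\lambda)<\infty\Big\}.$$

The rates $\lambda^{1-q/p}\log^s(e+1/\lambda)$, $s\ge0$, are $q$-regular. All our functionals are at most $C\|\theta\|_p^p$, so only small $\lambda$ matter. The next lemma is a variant of (3).

**Lemma 1.** *Let $\rho$ be $q$-regular, $0\le\nu<q/p$, $t_i\ge0$ and $s_i>0$. If $\sum_it_i^p\mathbf 1_{t_i<\lambda s_i}\le K\rho_\lambda^p$ for all $\lambda>0$, then*

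$$\sum_i(\lambda s_i)^{(1-\nu)p}t_i^{\nu p}\mathbf 1_{t_i\ge\lambda s_i}\le CK\rho_\lambda^p .$$

*Proof.* The terms with $2^m\le t_i/(\lambda s_i)<2^{m+1}$ contribute at most $2^{-m(1-\nu)p}K\rho^p_{2^{m+1}\lambda}\le CK2^{-m(q-\nu p)}\rho_\lambda^p$. Sum over $m\ge0$. $\square$

**2.2. Properties of the posterior distribution.**

**Proposition 2.** *We have $y^2/4-C_0\le\log L(y)\le y^2/2$ for some $C_0\ge0$, and $\log L(y)\sim y^2/2$ as $|y|\to\infty$. The mean of $\gamma_y$ lies between $0$ and $y$, and $\int|u-y|^p\gamma_y(u)\,du\le C(1+|y|)^{\nu p}$.*

From now on $\alpha=\kappa/2$. For white noise, $\alpha$ may instead be any number in $(0,1)$.

Given $S\subset V$, join two points of $V\setminus S$ if they share a block disjoint from $S$. A finite set is *$S$-connected* if it induces a connected subgraph. For $k\in V\setminus S$, put

$$\omega_k(S)=\sum_{T\ni k,\ T\ S\text{-connected}}e^{-\alpha\beta F(T\mid S)},\qquad \Omega(S)=\sum_{k\in V\setminus S}\sigma_k^p\,\omega_k(S).$$

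**Proposition 3.** *Let $\beta\ge4/\kappa$ and $\lambda=\varepsilon\sqrt\beta$. There are $0<a\le1\le b$ and $C$, depending only on $(p,\gamma,\kappa,\alpha)$, such that:*

(i) *if $k\in V\setminus S_{a\lambda}$, then $\mathbb Ew_k\le\omega_k(S_{a\lambda})$ and $\mathbb E(w_k|\xi_k|^p)\le C\omega_k(S_{a\lambda})$;*

(ii) *if $k\in S_{b\lambda}$, then $\mathbb E(1-w_k)\le\exp(-\kappa\mu_k^2/16)$.*

**2.3. Maxisets for the posterior median and mean.** We use two conditions on the prior.

$(P_1)$ $\beta\ge4/\kappa$, and $\omega_k(S)\le\kappa/4$ for all $S\subset V$ and $k\in V\setminus S$.

$(P_2)$ $\Omega(S)\le C(1+\sigma^p(S))$ for all $S\subset V$.

We also put

$$U(\theta,\lambda)=\sum_k(\lambda\sigma_k)^{(1-\nu)p}|\theta_k|^{\nu p}\mathbf 1_{|\theta_k|\ge\lambda\sigma_k}.$$

By Proposition 1, $\lambda^p\sigma^p(S_\lambda)\le U(\theta,\lambda)$.

**Theorem 1.** *Assume $(P_1)$ and let $\lambda=\varepsilon\sqrt\beta$. For all $\theta$ and $\varepsilon$,*

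$$2^{-p-1}\kappa\,\Delta(\theta,a\lambda)\le\mathbb E\|\hat\theta-\theta\|_p^p\le C\big[\Delta(\theta,b\lambda)+U(\theta,a\lambda)+\varepsilon^p\Omega(S_{a\lambda})\big],$$

*where $a,b,C$ depend only on $(p,\gamma,\kappa,\alpha)$.*

*Proof.* Outside $V$ the loss is $|\theta_k|^p$, which is consistent with both bounds. Let $k\in V$ and $\hat\mu_k=\hat\theta_k/(\varepsilon\sigma_k)$.

For the lower bound, take $k\notin S_{a\lambda}$ with, say, $\mu_k>0$. By Proposition 3(i) and $(P_1)$, $\mathbb P(w_k\ge1/2)\le\kappa/2$. So $\{w_k<1/2,\ \xi_k\le0\}$ has probability at least $\kappa/2$. On this event the median is $0$ and, by Proposition 2, the mean is at most $\mu_k/2$. Hence $\mathbb E|\hat\mu_k-\mu_k|^p\ge2^{-p-1}\kappa|\mu_k|^p$.

For the upper bound, $|\hat\mu_k-\mu_k|^p$ is at most twice the posterior expectation of $|u-\mu_k|^p$. This is Markov's inequality for the median and Jensen's for the mean. Proposition 2 then gives

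$$|\hat\mu_k-\mu_k|^p\le2(1-w_k)|\mu_k|^p+Cw_k\big(1+|\xi_k|^p+|\mu_k|^{\nu p}\big).$$

We have $|\mu_k|^{\nu p}\le1+|\mu_k|^p$, and $|\mu_k|\ge a$ on $S_{a\lambda}$. By Proposition 3,

$$\mathbb E|\hat\mu_k-\mu_k|^p\le C\times\begin{cases}|\mu_k|^p+\omega_k(S_{a\lambda}),&k\notin S_{a\lambda},\\ |\mu_k|^p+|\mu_k|^{\nu p},&k\in S_{a\lambda}\setminus S_{b\lambda},\\ |\mu_k|^{\nu p},&k\in S_{b\lambda}.\end{cases}$$

Multiply by $(\varepsilon\sigma_k)^p$, use $\varepsilon\le\lambda$, and sum. $\square$

**Theorem 2.** *Suppose that $V$, $F$ and $\beta$ do not depend on $\varepsilon$ and satisfy $(P_1)$ and $(P_2)$. For every $q$-regular rate with $q>\nu p$, the posterior median and the posterior mean both satisfy*

$$MS(\hat\theta,\rho_\varepsilon,p)=W(\Delta,\rho). \tag{7}$$

*Proof.* The lower bound of Theorem 1 and the regularity of $\rho$ give the inclusion $\subset$. Conversely, let $\theta\in W(\Delta,\rho)$. By Proposition 1, $\sum_k|\theta_k|^p\mathbf 1_{|\theta_k|<\lambda\sigma_k}\le\Delta(\theta,\lambda)$. Lemma 1 gives $U(\theta,\lambda)\le C\rho_\lambda^p$ for all $\lambda$. With $\lambda=\varepsilon\sqrt\beta$, condition $(P_2)$ gives

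$$\varepsilon^p\Omega(S_{a\lambda})\le C\big(\varepsilon^p+U(\theta,a\lambda)\big). \tag{8}$$

Since $\varepsilon=O(\rho_\varepsilon)$, the upper bound of Theorem 1 is $O(\rho_\varepsilon^p)$. $\square$

**2.4. The independent prior.**

**Corollary 1.** *For the independent prior and $\nu p<q<p$, identity (4) holds for both rules as soon as*

$$\sum_{k<\Lambda_\varepsilon}\sigma_k^p=O\big(\pi_\varepsilon^{\alpha}\lambda_\varepsilon^{-q}\big). \tag{9}$$

*Proof.* Here $\omega_k(S)=\pi_\varepsilon^{-\alpha}$. So $(P_1)$ holds for small $\varepsilon$, and $\varepsilon^p\Omega=O(\lambda_\varepsilon^{p-q})$ by (9). For $t\in\{a,b\}$, the quantity $\Delta(\theta,t\lambda_\varepsilon)$ lies between the maximum and the sum of

$$\sum_k|\theta_k|^p\mathbf 1_{|\theta_k|<t\lambda_\varepsilon\sigma_k}\qquad\text{and}\qquad\sum_{k\ge\Lambda_\varepsilon}|\theta_k|^p.$$

Since $\lambda_\varepsilon$ takes all small values, (3) shows that both are $O(\lambda_\varepsilon^{p-q})$ exactly when $\theta$ belongs to the right side of (4). In that case Lemma 1 bounds $U$. Apply Theorem 1. $\square$

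**Remark 1.** For white noise, (9) is necessary for (4) for every $\alpha>1$. Take $\theta=0$ and $1<\alpha_1<\alpha$. Here $w_k=L(y_k)/(L(y_k)+\pi_\varepsilon)$. For small $\varepsilon$, Proposition 2 shows that $\hat\mu_k\ge1$ whenever $y_k\ge\sqrt{2\alpha_1\log\pi_\varepsilon}$, an event of probability $\pi_\varepsilon^{-\alpha_1+o(1)}$. The risk is thus at least $\lambda_\varepsilon^p\pi_\varepsilon^{-\alpha}\sum_{k<\Lambda_\varepsilon}\sigma_k^p$.

**2.5. The renewal prior.** Let $V=\{1,2,\dots\}$ with its usual order. Put $\tilde\sigma_0=1$ and $\tilde\sigma_k=\max(\sigma_k,k^{-2})$. We use two kinds of blocks.

- Every finite interval $I$ with $|I|\ge2$ is a block, with weight $\log(|I|^2/(|I|^2-1))$.
- For each integer $i$, every maximal interval of $\{k\ge0:\tilde\sigma_k>e^i\}$ that does not contain $0$ is a block of *height* $i$, with weight $1$.

Let $H(n)$ be the total weight of the blocks of the first kind inside an open interval $(l,l+n)$. Then $H(n+1)-H(n)=\log(2n/(n+1))$, so $H(n)=(n-1)\log2-\log n$. Suppose that a set $T$ of $t$ points cuts $(l,m)$ into gaps $g_1,\dots,g_{t+1}$. Then $|T|$, plus the weight of the blocks of the first kind inside $(l,m)$ that meet $T$, equals

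$$\sum_{i=1}^{t+1}\log(2eg_i)-\log\big(2e(m-l)\big),\qquad\text{or}\qquad\sum_{i=1}^t\log(2eg_i)\ \text{ if }m=\infty. \tag{10}$$

When $\sigma\equiv1$ there are no blocks of the second kind. The support is then a terminating renewal process with gap probabilities $(2eg)^{-\beta}$, whereas the independent prior has geometric gaps.

A block of height $i$ containing $k$ has $k^{-2}\le e^i<\tilde\sigma_k$. Therefore

$$F(\{k\})\le3+3\log k+\log^+\sigma_k. \tag{11}$$

**Theorem 3.** *Let $\sigma$ be any positive sequence, let $\beta\ge(2/\kappa)\max(p,\log(16/\kappa))$ be fixed, and let $\nu p<q<p$. The renewal prior is proper, and (7) holds for every $q$-regular rate. Moreover, for all $r$ and $\pi_\varepsilon$ satisfying (5), its Bayes rules satisfy*

$$MS(\hat\theta,\lambda_\varepsilon^{1-q/p},p)\supset wl_{p,q}(\sigma)\cap B^{(1-q/p)/r}_{p,\infty}.$$

*Proof.* Take $\alpha=\kappa/2$, so that $\tau=\alpha\beta\ge\max(p,4)$. Let $\chi(g)=(2eg)^{-\tau}$. Then $\sum_g\chi(g)\le1/2$, and (10) shows that the prior is proper. For $0<g<n$,

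$$\chi(g)\chi(n-g)/\chi(n)\le\big(e\min(g,n-g)\big)^{-\tau}, \tag{12}$$

and the sum of these ratios over $g$ is at most $1/2$. Let $u(n)$ be the sum of $\prod_i\chi(g_i)$ over all compositions $(g_i)$ of $n$. Since $u(n)=\chi(n)+\sum_{g<n}\chi(g)u(n-g)$, induction gives $u\le2\chi$.

Fix $S$ and $k\notin S$. Let $l<k<m$ be the neighbours of $k$ in $S\cup\{0,\infty\}$, and put $\tilde\sigma_\infty=0$. Let $N_k$ be the number of integers $i$ with $\max(\tilde\sigma_l,\tilde\sigma_m)\le e^i<\tilde\sigma_k$. Each such $i$ gives a block of the second kind that contains $k$ and misses $S$. Also $\sigma_k\le e^{N_k+1}\max(\tilde\sigma_l,\tilde\sigma_m)$.

An $S$-connected set containing $k$ lies in $(l,m)$. For finite $m$, (10) and (12) give

$$\omega_k(S)\le e^{-\tau N_k}\frac{u(k-l)u(m-k)}{\chi(m-l)}\le4e^{-\tau N_k}\big(e\min(k-l,m-k)\big)^{-\tau}.$$

For $m=\infty$ the fraction is replaced by $2u(k-l)$, and the final bound still holds. As $4e^{-\tau}\le\kappa/4$, we get $(P_1)$. As $\tau\ge\max(p,4)$,

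$$\sum_{l<k<m}\sigma_k^p\omega_k(S)\le C(\tilde\sigma_l^p+\tilde\sigma_m^p).$$

Summing over the gaps of $S$ and using $\sum_kk^{-2p}<\infty$ gives $(P_2)$. Theorem 2 yields (7).

Now assume (5), and let $\theta\in wl_{p,q}(\sigma)\cap B^{(1-q/p)/r}_{p,\infty}$ and $\lambda=\varepsilon\sqrt\beta$. By (5) and (11), $F(\{k\})\le C\log\pi_\varepsilon$ for $k<\Lambda_\varepsilon$. If such a $k$ is outside $S_{b\lambda}$, then (6) gives $|\theta_k|\le C\lambda_\varepsilon\sigma_k$. So $\Delta(\theta,b\lambda)=O(\lambda_\varepsilon^{p-q})$, by (3) and the Besov condition. The other two terms in Theorem 1 are $O(\varepsilon^{p-q})$, by Lemma 1 and (8). $\square$

## 3. Relationships between $W(\Delta,\rho)$ and Earlier Maxisets

In this section the noise is white, $\sigma_k\asymp k^d$ with $d>-1/p$, and $\rho$ is $q$-regular with $q>\nu p$. Level $j\ge0$ is $J_j=\{2^j,\dots,2^{j+1}-1\}$.

**3.1. Equivariant rules and block rules.** Let $\mathcal G=\prod_j\mathcal G_j$, where $\mathcal G_j$ acts by signed permutations on $(\theta_k/\sigma_k)_{k\in J_j}$. A $\mathcal G$-equivariant estimator has a $\mathcal G$-invariant maxiset. Examples are level-by-level empirical Bayes thresholding [16], level-by-level false discovery rate thresholding [1], and the wavelet model selection rules of [5]. The space (4) is also $\mathcal G$-invariant.

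Let $z_{j1}\ge z_{j2}\ge\cdots$ be the values of $|\theta_k|/\sigma_k$ on $J_j$, and let $\ell_{ji}=\sqrt{\log(e2^j/i)}$. Up to a constant, these are the thresholds of complexity penalization [1, 9]. Put

$$\Phi(\theta,\lambda)=\sum_j2^{jdp}\sum_{i\le2^j}\min(z_{ji},\lambda\ell_{ji})^p.$$

Fix $\delta>0$ and call an interval $I\subset J_j$ *long* if $|I|\ge\delta(1+j)^{\max(1,p/2)}$. A *block rule* uses, for each $\varepsilon$, a deterministic family of disjoint long intervals. On each interval it returns either $x$ or $0$, by any data-dependent criterion, and elsewhere it returns $0$. Put

$$\Psi(\theta,\lambda)=\inf_A\Big\{\sum_{k\notin A}|\theta_k|^p+\lambda^p\sigma^p(A)\Big\},$$

where $A$ ranges over disjoint unions of long intervals.

**Proposition 4.** *For any estimator, every $\mathcal G$-invariant subset of its maxiset lies in $W(\Phi,\rho)$. The maxiset of any block rule lies in $W(\Psi,\rho)$.*

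**Theorem 4.** *For the prior of Theorem 3,*

$$W(\Phi,\rho)\cup W(\Psi,\rho)\subsetneq MS(\hat\theta,\rho_\varepsilon,p).$$

*Proof.* Let $\Delta_j,\Phi_j,\Psi_j$ be the contributions of level $j$. For an interval $I\subset J_j$ and $T\subset I$ with $|T|=i\ge1$, we claim that

$$F(T)\le C\big(1+j+i\log(e|I|/i)\big). \tag{13}$$

For the first kind of block, this follows from (10) and the concavity of the logarithm. The blocks of the second kind that contain $J_j$ number $O(1+j)$, by (11). The others that meet $J_j$ have $O(1)$ possible heights, so $O(i)$ of them meet $T$. This proves (13).

Let $v_1\ge v_2\ge\cdots$ be the values of $|\theta_k|/\sigma_k$ on $I\setminus S_\lambda$. Applying (6) to the $i$ largest gives

$$v_i^2\le C\lambda^2\big((1+j)/i+\log(e|I|/i)\big). \tag{14}$$

Take $I=J_j$. Since $i\ell_{ji}^2\ge1+j\log2$, we get $v_i\le\min(z_{ji},C\lambda\ell_{ji})$, and hence $\Delta_j\le C\Phi_j$.

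If $I$ is long, then $\sum_iv_i^p\le C\lambda^p|I|$. For $p>2$ this follows from (14). For $p\le2$ it follows from Hölder's inequality and $\sum_iv_i^2\le\lambda^2F(I)\le C\lambda^2|I|$. Thus

$$\Delta_j\le C\min(\Phi_j,\Psi_j), \tag{15}$$

and the inclusion follows from (7).

For strictness, choose $T_j\subset J_j$ with $\lceil2^j/j\rceil$ points. Take an interval for even $j$, and an arithmetic progression of step $j$ for odd $j$. Then $m_j=\sigma^p(T_j)\to\infty$. Suppose $\theta_k=z\sigma_k\mathbf 1_{k\in T_j}$ on $J_j$. For large $j$,

$$\Phi_j\asymp m_j\min(z,\lambda\sqrt{\log j})^p,$$

$$\Psi_j\le m_j\min(z,\lambda)^p\ \ (j\text{ even}),\qquad \Psi_j\ge cm_j\min(z,\lambda j^{1/p})^p\ \ (j\text{ odd}).$$

The last bound holds because a long interval $I$ contains at most $C|I|/j$ points of the progression.

Put $P_j=1$ for even $j$ and $P_j=\sqrt{\log j}$ for odd $j$. By regularity there are $t_j\to0$ with $m_j(P_jt_j)^p=\rho_{t_j}^p$. Select an infinite sequence of large levels of alternating parity, along which $t_j$ at least halves at each step. Take $z=P_jt_j$ on these levels and $\theta=0$ on the others. Then $\theta\in l_p$. Summing (15) over the selected levels,

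$$\Delta(\theta,\lambda)\le C\sum_j\rho_{t_j}^p\min(1,\lambda/t_j)^p\le C\rho_\lambda^p\sum_j\min\big((t_j/\lambda)^{\eta p},(\lambda/t_j)^q\big)\le C\rho_\lambda^p .$$

For even $j$, we have $\Phi\ge c\rho_{t_j}^p$ at $\lambda=t_j/\sqrt{\log j}$. For odd $j$, we have $\Psi\ge c\rho_{t_j}^p$ at $\lambda=t_jj^{-1/p}\sqrt{\log j}$. In both cases $\rho_{t_j}/\rho_\lambda\to\infty$. So $\theta$ lies in the maxiset and in neither of the two spaces. $\square$

**Remark 2.** The gain is visible on $\theta_k=\sigma_kk^{-(1+dp)/q}$. Here $\Phi(\theta,\lambda)\le C\lambda^{p-q}$, so the renewal prior gives $\mathbb E\|\hat\theta-\theta\|_p^p=O(\varepsilon^{p-q})$. For the independent prior, Theorem 1 gives the lower bound $c\,\varepsilon^{p-q}(\log\pi_\varepsilon)^{(p-q)/2}$.

**3.2. Tree rules.** The rules of [2, 3] use links between levels, so we compare them with a different prior of our class. Let $2v$ and $2v+1$ be the children of $v$, and let $D_v$ consist of $v$ and its descendants. The *tree prior* has the blocks $D_v$, with weight $1$. They are intervals for the depth-first order. Then $F(S)=|S|+|\bar S|$, where $\bar S$ is $S$ together with its ancestors. A *tree rule* returns $x_k$ on a data-dependent rooted subtree and $0$ elsewhere.

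**Theorem 5.** *Let $d>0$, or let $d=0$ and $p\ge2$. For $\beta$ large enough, the tree prior satisfies (7) and the conclusion of Theorem 4. If $d=0$ and $p=2$, its maxiset also contains that of every tree rule.*

*Proof.* Let $\tau=\alpha\beta$. If $k\in\bar S\setminus S$, then $\omega_k(S)=e^{-\tau}$. The complement of $\bar S$ is a disjoint union of sets $D_v$, where $v$ is the root or a child of a point of $\bar S$. An $S$-connected set $T$ that meets such a $D_v$ lies in it. At most $4^n2^n$ such sets have $|\bar T\cap D_v|=n$. Each of them has $|T|\le n\le F(T\mid S)$, and $\sigma_k\le C2^{nd}\sigma_v$ on $T$. Summing over $n$ shows that, for large $\beta$, the prior is proper, $(P_1)$ holds and

$$\Omega(S)\le C(1+\sigma^p(\bar S)).$$

If $d>0$, then $\sigma^p(\bar S)\le C\sigma^p(S)$, and Theorem 2 applies.

Let $d=0$ and $p\ge2$. Then $S_\lambda$ is finite, hence stable, since finite unions of stable sets are stable (see the proof of Proposition 1). Using $|\theta_k|\ge\lambda\sigma_k$ on $S_\lambda$,

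$$F(S_\lambda)-F(S_{2\lambda})\le\lambda^{-2}\mathcal E(S_\lambda\setminus S_{2\lambda})\le C\lambda^{-p}\Delta(\theta,2\lambda).$$

For $\theta\in W(\Delta,\rho)$, summing over $\lambda,2\lambda,4\lambda,\dots$ gives $\lambda^p|\bar S_\lambda|\le C\rho_\lambda^p$. This replaces (8) in the proof of Theorem 2.

Next, a set of $i$ points in an interval $I\subset J_j$ has at most $\min(i,2^{-h}|I|+2)$ ancestors at level $j-h$. Summing over $h$ gives (13), so the proof of Theorem 4 applies.

Finally let $d=0$ and $p=2$. Given a tree rule, let $A$ be the set of indices it keeps with probability at least $1/2$, so that $\bar A=A$. As for block rules in Proposition 4, its risk is at least $c(\sum_{k\notin A}\theta_k^2+\varepsilon^2|A|)$. By (6) and $F(A)=2|A|$, this is at least $c\Delta(\theta,\varepsilon)$. $\square$

**Concluding remarks.** Dependence in the prior removes the cut-off and the logarithm from (4), and it enlarges the maxisets of both Bayes rules. We have not optimized the lower bound on $\beta$. The $L_p$-loss for functions, treated in Section 2.5 of [19], is not covered here, nor is the tree prior with $d=0$ and $p<2$.

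## 4. Appendix

*Proof of Proposition 1.* A $\lambda$-stable set is stable for every smaller $\lambda$. Taking $T=\{k\}$ in Definition 2 gives $|\theta_k|\ge\lambda\sigma_k$ on $S_\lambda$.

The function $G=\mathcal E-\lambda^2F$ satisfies $G(A\cup B)+G(A\cap B)\ge G(A)+G(B)$. A finite set $A$ is stable exactly when $G(B)\le G(A)$ for all $B\subset A$. In that case

$$G(B)\le G(A\cup B)\quad\text{for every finite }B. \tag{16}$$

Applying (16) twice shows that a union of two stable sets is stable. So $S_\lambda$ is an increasing union of stable sets $A_n$, and $F(T\mid A_n)\downarrow F(T\mid S_\lambda)$ by dominated convergence.

If the first inequality in (6) failed, then $G(A_n\cup T)>G(A_n)$ for some $n$. Choose $T'\subset T$ maximizing $G(A_n\cup T')$; it is nonempty. For $B\subset A_n\cup T'$, (16) gives $G(B)\le G(A_n\cup B)\le G(A_n\cup T')$. So $A_n\cup T'$ is stable, contradicting $T\cap S_\lambda=\emptyset$. The second inequality in (6) is immediate. $\square$

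*Proof of Proposition 2.* The upper bound on $L$ follows from $\gamma*\phi\le\phi(0)$. Put $R=(1+|y|)^\nu$. By (2),

$$|\log\gamma(y+z)-\log\gamma(y)|\le M(1+|z|)(2R+|z|^\nu)\le z^2/4+CR^2 .$$

Integrating over $|z|\le1$ gives $(\gamma*\phi)(y)\ge\gamma(y)e^{-CR}$. Also $\log\gamma(y)\ge-C(1+|y|)^{1+\nu}$. As $\nu<1$, the remaining claims on $L$ follow.

The same bounds give $\gamma_y(y+z)\le\exp(-z^2/4+C_1R^2)$. This is at most $e^{-z^2/8}$ for $|z|\ge\sqrt{8C_1}\,R$, which proves the moment bound.

For $y,z\ge0$ we have $\gamma_y(z)\ge\gamma_y(-z)$ and $\gamma_y(y+z)\le\gamma_y(y-z)$. So the mean lies in $[0,y]$. The case $y<0$ is symmetric. $\square$

*Proof of Proposition 3.* Write $\|\mu_T\|^2=\sum_{l\in T}\mu_l^2$.

(i) Let $S^*=S_{a\lambda}$. For $S\ni k$, let $T(S)$ be the component of $k$ in $S\setminus S^*$, for the graph defined by $S^*$. A block that meets $T=T(S)$ and misses $S^*$ meets $S$ only inside $T$. Hence $F(S)-F(S\setminus T)\ge f_T:=F(T\mid S^*)$, and

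$$Q_n(S)\le X_TQ_n(S\setminus T),\qquad X_T=L_Te^{-\beta f_T}.$$

For fixed $T$, the map $S\mapsto S\setminus T$ is injective on the sets containing $T$. So $Q_n(T(S)=T)\le1\wedge X_T$, and

$$w_k\le\sum_{T\ni k,\ T\ S^*\text{-connected}}1\wedge X_T. \tag{17}$$

By (6), $\|\mu_T\|^2\le a^2\beta f_T$. We claim that, for a suitable $a$ and some $\alpha'>\alpha$,

$$\mathbb E(1\wedge X_T)\le e^{-\alpha'\beta f_T}. \tag{18}$$

In general $L(y_l)\le\exp(\mu_l^2+\xi_l^2)$ and $|T|\le\kappa\beta f_T/4$. With $a^2=1/8$, condition (1) gives

$$\mathbb EX_T^\kappa\le\exp\big(\kappa\|\mu_T\|^2+|T|-\kappa\beta f_T\big)\le e^{-5\kappa\beta f_T/8}.$$

This proves (18) for $\alpha=\kappa/2$. For white noise, take $\alpha<\alpha'<s<1$. Under $\mu=0$ the variable $L_T$ has mean $1$. A change of measure and Hölder's inequality give

$$\mathbb EX_T^s\le\exp\Big(\frac{s\|\mu_T\|^2}{2(1-s)}-s\beta f_T\Big),$$

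and (18) follows for small $a$.

By (1), every moment of $\xi_k$ is bounded uniformly in $k$. Hölder's inequality and (18) therefore give $\mathbb E[|\xi_k|^p(1\wedge X_T)]\le Ce^{-\alpha\beta f_T}$. Both assertions now follow from (17).

(ii) Let $A\ni k$ be $b\lambda$-stable, and let $A\subset[1,n]$. For $S\not\ni k$, let $T(S)$ be the maximal run of consecutive elements of $A$ that contains $k$ and misses $S$. The elements of $A$ adjacent to this run belong to $S$. Since blocks are intervals, a block that meets $T=T(S)$ and misses $S$ also misses $A\setminus T$. Hence $F(S\cup T)-F(S)\le f_T:=F(T\mid A\setminus T)$. Comparing $S$ with $S\cup T$ as in (i),

$$1-w_k\le\sum_T1\wedge\big(e^{\beta f_T}/L_T\big),$$

where $T$ ranges over the runs of $A$ containing $k$.

Stability gives $\|\mu_T\|^2\ge b^2\beta f_T$, and $\beta f_T\ge|T|$. Proposition 2 gives $1/L(y_l)\le\exp(C_0-\mu_l^2/8+\xi_l^2/4)$. With $b^2=16(3+C_0)/\kappa$,

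$$\mathbb E\big(e^{\beta f_T}/L_T\big)^\kappa\le\exp\Big(\kappa\beta f_T+(\kappa C_0+1)|T|-\frac\kappa8\|\mu_T\|^2\Big)\le e^{-|T|-\kappa\mu_k^2/16}.$$

At most $m$ runs of length $m$ contain $k$, and $\sum_mme^{-m}<1$. $\square$

*Proof of Proposition 4.* For a block rule, let $A$ be the union of the intervals kept with probability at least $1/2$. The risk at $k\notin A$ is at least $|\theta_k|^p/2$. The risk at $k\in A$ is at least $(\varepsilon\sigma_k/4)^p/4$, since $\mathbb P(|\xi_k|\le1/4)\le1/4$. The total risk is thus at least $c\Psi(\theta,\varepsilon)$, which proves the second assertion.

For the first, suppose that the orbit $\mathcal G\theta$ lies in the maxiset of an estimator $\tilde\theta$, with risk $R_\varepsilon(\theta)=\mathbb E_\theta\|\tilde\theta-\theta\|_p^p$.

*Step 1: a uniform bound.* The compact metrizable group $\mathcal G$ is covered by the Borel sets

$$E_n=\{g:\ R_\varepsilon(g\theta)\le n\rho_\varepsilon^p\text{ for all }\varepsilon=2^{-m},\ m\ge n\}.$$

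By Baire's theorem and the Baire property of Borel sets, some $E_n$ is comeagre in a cylinder $O$ determined by the levels $j<j_0$. Let $\mathcal H$ be the countable group of elements that act on finitely many levels, all at least $j_0$. It acts on $O$ by homeomorphisms, so $\mathcal Hg\subset E_n$ for some $g$. Since $\Phi$ is invariant, we may replace $\theta$ by $g\theta$. Then $R_\varepsilon(h\theta)\le n\rho_\varepsilon^p$ for all $h\in\mathcal H$ and all these $\varepsilon$.

*Step 2: symmetrization.* Let $\tilde\mu(y)$ be the standardized estimator. Draw $h$ uniformly from $\prod_{j=j_0}^{j_1}\mathcal G_j$, independently of $y$, and set $Y=h^{-1}\tilde\mu(hy)$. For $h_0$ in this group, the law of $Y$ under $h_0\mu$ is that of $h_0Y$ under $\mu$. By Step 1,

$$\varepsilon^p\sum_{j=j_0}^{j_1}2^{jdp}\sum_{k\in J_j}\mathbb E|Y_k-\mu_k|^p\le Cn\rho_\varepsilon^p. \tag{19}$$

*Step 3: one level.* Relabel one of these levels as $\{1,\dots,N\}$, with $|\mu_1|\ge\dots\ge|\mu_N|$, and put $\ell_i=\sqrt{\log(eN/i)}$. We show that

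$$\sum_i\mathbb E|Y_i-\mu_i|^p\ge c\sum_i|\mu_i|^p\mathbf 1_{|\mu_i|\le\ell_i/4}. \tag{20}$$

Call $i$ *good* if $0<|\mu_i|\le\ell_i/4$ and $\mathbb P(|Y_i-\mu_i|\le|\mu_i|/4)\ge7/8$. For an index that is not good, the term on the right of (20) is at most $C$ times the term on the left. It remains to treat the good indices, if any. Let $i_0$ be the largest one and $t=|\mu_{i_0}|$.

Changing the sign of $\mu_{i_0}$ changes $\mathbb P(Y_{i_0}>0)$ by at least $3/4$. The total variation distance between the two laws is $\mathbb P(|\xi_1|\le t)$, so $t\ge1$. Hence $\ell_{i_0}\ge4$ and $i_0\le N/2$.

For $l>i_0$, let $h_0$ exchange $i_0$ and $l$, with signs chosen so that $(h_0\mu)_l\,\mu_l\le0$. Then $\|h_0\mu-\mu\|_2^2\le8t^2$. The event $\{|Y_l-(h_0\mu)_l|\le t/4\}$ has probability at least $7/8$ under $h_0\mu$. By the Cauchy–Schwarz inequality, as in Brown and Low [10], its probability under $\mu$ is at least $(7/8)^2e^{-8t^2}$. On this event $|Y_l-\mu_l|\ge3/4$. So the left side of (20) is at least $cNe^{-8t^2}$.

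Every good index has $\ell_i\ge\ell_{i_0}\ge4t$. Therefore

$$\sum_{i\text{ good}}|\mu_i|^p\le e^{-8t^2}\sum_{i\le N}\ell_i^pe^{\ell_i^2/2}\le CNe^{-8t^2},$$

which proves (20).

*Step 4: conclusion.* Combine (19) and (20), and let $j_1\to\infty$. With $\lambda=\varepsilon/4$,

$$\sum_{j\ge j_0}2^{jdp}\sum_iz_{ji}^p\mathbf 1_{z_{ji}\le\lambda\ell_{ji}}\le C\rho_\lambda^p .$$

The levels $j<j_0$ contribute nothing for small $\lambda$. The full sum is nondecreasing in $\lambda$ and at most $C\|\theta\|_p^p$, so the bound extends to all $\lambda>0$ by regularity. Lemma 1, with $\nu=0$, $t_{ji}=2^{jd}z_{ji}$ and $s_{ji}=2^{jd}\ell_{ji}$, gives $\theta\in W(\Phi,\rho)$. $\square$
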